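# Global end-to-end guarantees with optimal noise gain for data-driven control of bilinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bilinear systems that can be made exponentially input-to-state stable, with linear gains, when their matrices are known. We show that every such system can be globally stabilized from finitely many noisy samples. With high probability over the data, the guarantee holds for all initial states and all noise sequences acting on the closed loop. The controller is a static feedback on a ball that grows with the sample size, and it uses cautious probing inputs outside this ball. With $d$ regressors, noise of large amplitude $s$ is amplified by at most $\exp(\mathcal O(\sqrt{d\log s}))$. A matching lower bound shows that this order is optimal in both $d$ and $s$, so the linear gain of model-based control cannot be recovered from finite data. We also show that static feedback cannot give a global guarantee. For stochastic noise, we bound the long-run mean square of the state by four times the model-based bound.

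## 1 Introduction

Bilinear models describe processes in which the input modulates a flow or a rate, and they also arise as liftings of nonlinear dynamics. When such a model is estimated from finite data, the error in its bilinear term multiplies both the state and the input. Under a feedback that grows linearly, this error is quadratic in the state and dominates far from the origin. Data-driven stability guarantees are therefore mostly regional. Gaussian process noise, however, eventually drives the state out of every bounded region.

**Related works** Dean et al. (2020) give end-to-end guarantees for linear systems. For bilinear systems, Sattar et al. (2022) and Yi et al. (2026) study finite sample identification, and Sattar et al. (2026) survey the field. Bisoffi et al. (2020) obtain regional data-driven designs, and Xie et al. (2025) allow bounded noise in the loop. Strässer et al. (2025) design a global controller by sum-of-squares (SOS) optimization, assuming a model error that is linearly bounded in state and input.

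The closest work is Chatzikiriakos et al. (2024), cited as [CSAI]. It bounds the identification error from i.i.d. data (Theorem 8) and deduces exponential stability (Theorems 13 and 14) under three restrictions. First, a linear matrix inequality (LMI) or SOS program must be feasible, and no sample size is given that ensures this. Second, the closed loop is noise-free. Third, the feedback must take values in a compact set, so the result is global only for bounded feedbacks. In that case [CSAI] also note input-to-state stability (ISS) in probability, but the case excludes even $x_+=2x+u$.

Adaptive control can achieve finite linear gains for linear plants (Cusumano and Poolla, 1988; Miller, 2017; Chen et al., 2021), with transients that are exponential in the dimension (Chen and Hazan, 2021). Superlinear uncertainty in the drift can make stabilization impossible (Guo, 1997). Xie and Guo (1998) allow arbitrary growth of the input coefficient for scalar input-output models under one-step-ahead control.

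**Contribution** We remove the three restrictions and determine the resulting noise gain.

- Theorem 6 gives global exponential stability and ISS under arbitrary noise, from $\mathcal O(n_u(n_x+\log(n_u/\delta)))$ samples. Its assumption on the plant is equivalent to model-based exponential ISS with linear gains (Lemma 3).
- Corollary 8 bounds the long-run mean square under sub-Gaussian noise, without an exponential factor.
- Proposition 9 shows that the controller needs memory. Theorem 10 shows that the gains in Theorem 6 are optimal for large amplitudes, up to the constant in the exponent.

Unlike the convex programs of [CSAI], our design includes a search for a Lyapunov function that we do not claim to be efficient (Remark 7).

Several ingredients are known. We use the explore-or-exploit alternative of Kearns and Singh (2002), the determinant argument of Lai and Wei (1982), and consistent model selection as in Ho et al. (2021). Restarting when the state violates a predicted bound follows Chen et al. (2021). The new elements are the scaling of probing inputs and weights with the size of the state, and the lower bounds.

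**Outline** Section 2 states the assumptions and Section 3 bounds the identification error. Section 4 presents the controllers, Section 5 the lower bounds, and Section 6 concludes.

**Notation** We write $\|\cdot\|$ for the Euclidean and spectral norms, $[a]_i$ for the $i$-th entry of $a$, $e_i$ for the unit vectors, and $\mathbf 1$ for the vector of ones. The class $\mathrm{subG}(\sigma^2)$ consists of zero-mean random vectors whose marginals along unit vectors have variance proxy $\sigma^2$. A causal controller maps $(x_0,\dots,x_t)$ to $u_t$.

## 2 Problem setup

Consider the unknown system

$$x_+=Ax+B_0u+A_{ux}(u\otimes x)+w=\Theta z(x,u)+w,\tag{1}$$

where $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, and $\Theta=[A\;\,B_0\;\,A_{ux}]$. The regressor $z(x,u)=(x,u,u\otimes x)$ has dimension $d=n_x+n_u+n_xn_u$. We write $G_\Theta(x)u=B_0u+A_{ux}(u\otimes x)$.

The data consist of $T$ samples $(x^{(\ell)},u^{(\ell)},x_+^{(\ell)})$, split equally among constant inputs $v_1,\dots,v_m$ with

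$$\alpha:=\lambda_{\min}\Big(\frac1m\sum_{i=1}^m(1,v_i)(1,v_i)^\top\Big)>0.$$

This includes the inputs $0,e_1,\dots,e_{n_u}$ of [CSAI]. Alternatively, the rows of the first $n_u+1$ columns of a Sylvester–Hadamard matrix can serve as the vectors $(1,v_i)$. This gives $\alpha=1$ with $m\le2n_u$.

**Assumption 1.** In the data, the noise is i.i.d. $\mathrm{subG}(\sigma_w^2)$. The states $x^{(\ell)}$ are i.i.d. $\mathrm{subG}(\sigma_x^2)$, have covariance $\sigma_x^2I$, and are independent of the noise.

This is the sampling model of [CSAI], with the covariance condition used in their proofs made explicit.

Let $L\ge1$ and $\gamma\in[0,1)$. Call $V:\mathbb R^{n_x}\to\mathbb R$ a *candidate* if it is $L$-Lipschitz, $V(0)=0$, and $V(x)\ge\|x\|$. A candidate is a control Lyapunov function (CLF) for $\Theta$ if

$$\min_{\|u\|\le L\|x\|}V(\Theta z(x,u))\le\gamma V(x)\qquad\text{for all }x.\tag{2}$$

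Let $\mathcal K(L,\gamma)$ be the set of systems with $\|A\|\le L$ that have a CLF.

**Assumption 2.** $\Theta\in\mathcal K(L,\gamma)$ for given $L$ and $\gamma$.

The CLF need not be known, smooth, or convex. The next lemma shows that the assumption only requires the control problem to be solvable when the model is known.

**Lemma 3.** *Each $\mathcal K(L,\gamma)$ is closed. A system belongs to one of these sets if and only if there are $K\ge1$, $\gamma\in(0,1)$, and a causal controller such that, for all $x_0$, $w$, and $t$,*

$$\|x_t\|+\|u_t\|\le K\Big(\gamma^t\|x_0\|+\sum_{\tau<t}\gamma^{t-1-\tau}\|w_\tau\|\Big).\tag{3}$$

**Proof.** See Appendix B. ∎

In particular, whenever the SOS design of [CSAI] certifies global stability, Assumption 2 holds for some $L$ and $\gamma$, with a weighted Euclidean norm as CLF.

## 3 Finite sample identification error bounds

Let $\hat\Theta$ be the ordinary least squares estimate from all samples, and let $M=\sum_\ell z^{(\ell)}z^{(\ell)\top}$. Define

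$$S_0=\frac{M}{8\sigma_w^2\log(8\cdot9^{n_x+d}/\delta)},\qquad \varepsilon=\lambda_{\min}(S_0)^{-1/2},\qquad \varepsilon_r=\sigma_w\sqrt{\frac{8\log(8\cdot13^{2n_x+n_u}/\delta)}{\lambda_{\min}(M)}}.$$

The following bounds rest on standard covering arguments. The ellipsoidal one is of the type given by Dean et al. (2020).

**Theorem 4.** *Let Assumption 1 hold and fix $\delta\in(0,1)$. There is an absolute constant $C$ such that, if*

$$T\ge Cm\big(n_x+\log(2m/\delta)\big),\tag{4}$$

*then the following hold together with probability at least $1-\delta$.*

*1. Data-dependent bounds:*

$$\|(\hat\Theta-\Theta)S_0^{1/2}\|\le1,\qquad S_0\succeq\varepsilon^{-2}I,\tag{5}$$

$$\|(\hat\Theta-\Theta)z(x,u)\|\le\varepsilon_r\big(\|x\|+\|u\|+\|x\|\|u\|\big)\quad\text{for all }x,u.\tag{6}$$

*2. A priori bound:*

$$\lambda_{\min}(M)\ge\tfrac12\alpha T\min\{\sigma_x^2,1\}.\tag{7}$$

**Proof.**

**The Gram matrix.** Consider a $k\times n$ matrix with independent isotropic sub-Gaussian rows. Its smallest singular value is at least $\sqrt k-C'\sqrt n-t$ with probability at least $1-2e^{-c't^2}$, where $C',c'$ depend only on the sub-Gaussian norm (Vershynin, 2012, Theorem 5.39). Apply this to the rows $(x^{(\ell)}/\sigma_x,1)$. By (4), with probability at least $1-\delta/2$, each of the $m$ experiments satisfies

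$$\sum_\ell(x^{(\ell)},1)(x^{(\ell)},1)^\top\succeq\frac T{2m}\min\{\sigma_x^2,1\}I.$$

Up to a permutation, $z(x,u)$ is a subvector of $(1,u)\otimes(x,1)$. Summing over the experiments gives (7).

**The noise.** Condition on the regressors. For a unit vector $v$ and any $y$, the variable $v^\top(\hat\Theta-\Theta)y$ is sub-Gaussian with variance proxy $\sigma_w^2y^\top M^{-1}y$. The maximum of a $k$-linear form over unit spheres is at most twice its maximum over $1/(2k)$-nets. In $\mathbb R^n$, such a net needs at most $(1+4k)^n$ points.

A union bound for the form $v^\top(\hat\Theta-\Theta)M^{1/2}y$ gives (5). Union bounds for $v^\top(\hat A-A)x$, $v^\top(\hat B_0-B_0)u$, and $v^\top(\hat A_{ux}-A_{ux})(u\otimes x)$ give (6). Each of these four bounds fails with probability at most $\delta/8$. ∎

The residual bound (6) needs no compact input set. For the Hadamard inputs, which excite all channels at once, $\varepsilon_r$ is of order $\sqrt{(n_x+n_u)/T}$. On the unit input ball, Theorem 8 and Proposition 11 of [CSAI] give constants of order $n_u\sqrt{n_x/T}$.

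## 4 Controller design for bilinear systems

Throughout this section, let

$$\lambda=\frac{1+\gamma}2,\quad\mu=\sqrt\lambda,\quad c=\frac{1-\gamma}{10L},\quad D=12L^2,\quad h(s)=1+\varepsilon(1+s).$$

### 4.1 Controller design via static feedback

We first give an a priori sample size for a regional guarantee. Fix a set $\mathcal X$ and $R>0$. A *certificate* for a model $\bar\Theta$ consists of a candidate $V$ with $V\le R$ on $\mathcal X$ and a feedback $\kappa$ such that

$$\|\kappa(x)\|\le L\|x\|,\qquad V(\bar\Theta z(x,\kappa(x)))\le\gamma V(x)\qquad\text{whenever }V(x)\le R.$$

**Proposition 5.** *Suppose that $\Theta$ has a certificate and that (6) holds with $\varepsilon_r\le(1-\gamma)/(8L^2(1+R))$. Choose any $\bar\Theta$ that has a certificate $(V,\kappa)$ and satisfies (6) in place of $\Theta$. If $x_0\in\mathcal X$ and $\sup_t\|w_t\|\le(1-\lambda)R/L$, then $u=\kappa(x)$ yields*

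$$\|x_t\|\le L\lambda^t\|x_0\|+L\sum_{\tau<t}\lambda^{t-1-\tau}\|w_\tau\|.\tag{8}$$

**Proof.** The choice is possible because $\Theta$ qualifies. If $V(x)\le R$, then $\|(\Theta-\bar\Theta)z(x,\kappa(x))\|\le4L\varepsilon_r(1+R)\|x\|$. Hence $V(x_+)\le\lambda V(x)+L\|w\|\le R$, and (8) follows by induction. ∎

By (7), the condition on $\varepsilon_r$ holds once $T$ satisfies (4) and exceeds an absolute multiple of

$$\frac{\sigma_w^2L^4(1+R)^2\,(n_x+n_u+\log(1/\delta))}{\alpha\min\{\sigma_x^2,1\}(1-\gamma)^2}.$$

The admissible $R$ thus grows like $\sqrt T$. Proposition 9 shows that static feedback cannot improve this order.

### 4.2 Controller design via cautious probing

The global controller stores an estimate $\tilde\Theta$ and a precision matrix $S$. If the estimate is accurate for all relevant inputs, the controller decreases a CLF. Otherwise it applies an input that is informative, yet small enough to enlarge the state by only a constant factor.

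The controller runs in epochs. Let $q(r)\ge2$ be a nondecreasing integer-valued function. An epoch that starts from a state of norm $r$ uses

$$q=q(r),\qquad N=(q+1)d,\qquad P=D^N,\qquad g=D^{4d}h(r)^{1/q}/c^2.\tag{9}$$

**Algorithm 1** (one epoch, starting at $t=t_0$)

1. Set $r=\|x_{t_0}\|$ and $(\tilde\Theta,S)=(\hat\Theta,S_0)$. If $r=0$, apply $u=0$ and start a new epoch at $t_0+1$.
2. Let $\bar\Theta$ minimize $\|(\bar\Theta-\tilde\Theta)S^{1/2}\|$ over $\mathcal K(L,\gamma)$, and let $V$ be a CLF for $\bar\Theta$.
3. With $x=x_t$, define
$$\mathbb U=\{u:\;9\|u\|^2+\|G_{\tilde\Theta}(x)u\|^2\le18L^2\|x\|^2\},\qquad\nu(u)=\frac{\|S^{-1/2}z(x,u)\|}{\|x\|}.$$
Let $u^\circ$ maximize $\nu$ over $\mathbb U$.
4. *Regular step.* If $\nu(u^\circ)\le c$, apply a minimizer of $V(\tilde\Theta z(x,u))$ over $\mathbb U$.
5. *Probing step.* Otherwise apply $u=au^\circ$, where $a\in[0,1]$ is the smallest number with $\nu(au^\circ)\ge c$. With $\zeta=z(x,u)/\|x\|$, update in this order:
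$$S\leftarrow S+g^2\zeta\zeta^\top,\qquad\tilde\Theta\leftarrow\tilde\Theta+g^2\big(x_{t+1}/\|x\|-\tilde\Theta\zeta\big)\zeta^\top S^{-1}.$$
6. Increase $t$ by one. Return to Step 2 if
$$\mu^{t-t_0}r<\|x_t\|\le P\lambda^{t-t_0}r.\tag{10}$$
Otherwise start a new epoch.

The minimizer in Step 2 exists by Lemma 3. All choices follow fixed Borel rules, so $V$ depends only on $(\tilde\Theta,S)$. Such rules exist by measurable selection, since the candidates form a compact metric space under locally uniform convergence. The algorithm uses no bound on the closed-loop noise.

**Theorem 6.** *Let Assumptions 1 and 2 and condition (4) hold. With probability at least $1-\delta$ over the data, Algorithm 1 ensures $\|u_t\|\le\sqrt2L\|x_t\|$ and*

$$\|x_t\|\le\max\Big\{\mu^t\varphi_0(\|x_0\|),\;\max_{\tau<t}\mu^{t-1-\tau}\varphi_w(\|w_\tau\|)\Big\}\tag{11}$$

*for all initial states, all noise sequences, and all $t$. The gains are as follows, where $C$ depends only on $L$ and $\gamma$.*

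*(a) For $\eta\in(0,1]$ and $q\equiv1+\lceil1/\eta\rceil$,*

$$\varphi_0(s)=e^{Cd/\eta}s,\qquad\varphi_w(s)=e^{Cd/\eta}h(s)^\eta s.$$

*In particular, the noise-free closed loop is globally exponentially stable.*

*(b) For $q(r)=2+\lfloor\sqrt{\log h(r)/d}\rfloor$,*

$$\varphi_0(s)=\varphi_w(s)=s\exp\Big(Cd+C\sqrt{d\log h(s)}\Big).$$

*(c) In both cases, suppose that $2L\varepsilon(1+R)\le c$, $\|x_0\|\le R/L$, and $\sup_t\|w_t\|\le(1-\lambda)R/L$. Then the controller never probes, acts as a static feedback, and satisfies (8).*

**Proof.** We work on the event (5), so the argument is deterministic. The input bound follows from $u_t\in\mathbb U$. Put $\Gamma(r)=gP^4$. By Lemma 13 (Appendix A), an epoch $[t_0,t_1)$ either satisfies $\|x_{t_1}\|\le\mu^{t_1-t_0}r$, or contains a time $\tau$ with

$$r\le\Gamma(r)\|w_\tau\|,\qquad\|x_{t_1}\|\le\Gamma(r)\mu^{t_1-1-\tau}\|w_\tau\|.\tag{12}$$

**The gain of one epoch.** We construct a nondecreasing $\bar\Gamma\ge1$ such that $r\le\Gamma(r)s$ implies $\Gamma(r)\le\bar\Gamma(s)$. Let $\ell=\log h$ and $C_0=8\log D+\log(1/c)$. From (9) and $q\ge2$,

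$$\log\Gamma(r)\le C_0dq+\ell(r)/q.$$

Moreover, $r\le e^ys$ with $y\ge0$ implies $\ell(r)\le\ell(s)+y$. Now let $r\le\Gamma(r)s$.

In case (a) we get $\ell(r)\le\ell(s)+C_0dq+\ell(r)/q$. Hence $\ell(r)/q\le(\ell(s)+C_0dq)/(q-1)$, and we may take $\bar\Gamma(s)=e^{2C_0dq}h(s)^\eta$.

In case (b), put $\psi=d+\sqrt{d\ell}$, so that $\log\Gamma\le2C_0\psi$. Then

$$\psi(r)\le\psi(s)+\sqrt{2C_0d\,\psi(r)}\le\psi(s)+\tfrac12\psi(r)+C_0d.$$

Thus $\psi(r)\le2(1+C_0)\psi(s)$, and we may take $\bar\Gamma=e^{C_1\psi}$ with $C_1=4C_0(1+C_0)$.

**Joining the epochs.** By induction, the initial norm $r$ of every epoch satisfies

$$r\le\mu^{t_0}\|x_0\|\quad\text{or}\quad r\le\mu^{t_0-1-\tau}\bar\Gamma(\|w_\tau\|)\|w_\tau\|\text{ for some }\tau<t_0.$$

Within the epoch, (10) gives $\|x_t\|\le P(r)\mu^{t-t_0}r$. Since $P$ is nondecreasing, (11) holds with $\varphi_0(s)=P(s)s$ and $\varphi_w(s)=\varphi_0(\bar\Gamma(s)s)$.

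Claim (a) follows from $q\le3/\eta$. Claim (b) follows from $\log P\le2C_0\psi$ and $\psi(\bar\Gamma(s)s)\le(1+\sqrt{C_1})\psi(s)$.

**The static regime.** Until the first probing step, $(\tilde\Theta,S)$ and $V$ do not change. If $0<V(x)\le R$, then (A.2) gives $\nu\le2L\varepsilon(1+R)\le c$ on $\mathbb U$, so the step is regular. Lemma 11 then yields $V(x_+)\le\lambda V(x)+L\|w\|\le R$. This inequality also holds at $x=0$. Since $V(x_0)\le R$, induction proves (c). ∎

The global guarantee needs only the burn-in (4), which has the same order as the total burn-in in Theorem 8 of [CSAI]. Further data reduce $\varepsilon$ and enlarge the ball on which the dimension-free bound (8) holds.

**Remark 7.** Step 2 is a model-based design problem and may be computationally hard. If a CLF of the plant is known, this step can be omitted, and the proofs hold with $\bar\Theta=\Theta$. If that CLF is a weighted Euclidean norm, Steps 3 and 4 each optimize a quadratic function over one ellipsoid, which is tractable.

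For large $T$, the constants $L,\gamma$ need not be given either. The sets $\mathcal K_j=\mathcal K(j,1-1/j)$ are closed and nested. Let $j^*$ be the first index with $\Theta\in\mathcal K_{j^*}$, and put $\mathcal K_0=\emptyset$. Once $2\varepsilon<\operatorname{dist}(\Theta,\mathcal K_{j^*-1})$, the first $\mathcal K_j$ that meets the ellipsoid (5) is $\mathcal K_{j^*}$.

### 4.3 Stochastic noise in the closed loop

Under stochastic noise, the exponential factors can be confined to a vanishing fraction of time by keeping one sample from each epoch that probes. Let $z_j$ and $y_j$ be the regressor and successor state at the first probing step of the $j$-th such epoch. Define

$$M_j=\sigma_w^2S_0+\sum_{k\le j}z_kz_k^\top,\qquad\hat\Theta_j=\Big(\sigma_w^2\hat\Theta S_0+\sum_{k\le j}y_kz_k^\top\Big)M_j^{-1},$$

$$\Lambda_j=\log\frac{\det M_j}{\det M_0},\qquad b_j=\sigma_w\Big(1+2\sqrt{\Lambda_j+2\log(5^{n_x}/\delta)}\Big).$$

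Modify Algorithm 1 by using $3\varepsilon$ in place of $\varepsilon$ and by changing Step 1. After $j\ge0$ such epochs, reset to $S=(S_0+M_j/b_j^2)/8$ and to a fixed $\tilde\Theta$ with

$$\|(\tilde\Theta-\hat\Theta)S_0^{1/2}\|\le1,\qquad\|(\tilde\Theta-\hat\Theta_j)M_j^{1/2}\|\le b_j.\tag{13}$$

If there is no such matrix, use $\hat\Theta$.

**Corollary 8.** *In the setting of Theorem 6, let $T$ be large enough that (7) implies $\varepsilon\le c/(12L)$. Fix any $x_0$, and let $w_t$ be i.i.d. $\mathrm{subG}(\sigma_w^2)$ and independent of the data. With probability at least $1-2\delta$, the modified controller satisfies (11) and*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau<t}\|x_\tau\|^2\le\frac{4L^2\,\mathbb E\|w_0\|^2}{(1-\gamma)^2}.$$

**Proof.** Condition on data satisfying (5) and (7). Each $z_k$ is selected before its noise $w_{(k)}$ is drawn. For a unit vector $v$, Theorem 1 of Abbasi-Yadkori et al. (2011) therefore gives, with probability at least $1-\delta'$,

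$$\Big\|M_j^{-1/2}\sum_{k\le j}z_k\,v^\top w_{(k)}\Big\|^2\le\sigma_w^2\big(\Lambda_j+2\log(1/\delta')\big)\quad\text{for all }j.$$

Take $\delta'=\delta/5^{n_x}$ and a $1/2$-net of vectors $v$. Since $(\hat\Theta_j-\Theta)M_j=\sigma_w^2(\hat\Theta-\Theta)S_0+\sum_kw_{(k)}z_k^\top$, the true $\Theta$ satisfies (13) for all $j$ with probability at least $1-\delta$.

On this event, every reset has $\|(\tilde\Theta-\Theta)S^{1/2}\|^2\le(4+4)/8=1$ and $S\succeq(3\varepsilon)^{-2}I$. Appendix A uses only these two properties of the reset values, so (11) holds. Almost surely $\|w_t\|=\mathcal O(\log t)$, and hence $\|x_t\|=\mathcal O(\log^2t)$.

By (A.2), $\nu\le6L\varepsilon(1+\|x\|)$ on $\mathbb U$, so probing requires $\|x\|>1$. A probing input has $\nu\ge c$, which gives $z_j^\top M_{j-1}^{-1}z_j\ge c^2/(8b_{j-1}^2)$. Therefore

$$\Lambda_j\ge j\log\big(1+c^2/(8b_j^2)\big),$$

and so $j=\mathcal O(1+\Lambda_j^2)$. Up to time $t$ we have $\Lambda_j=\mathcal O(\log t)$, and epochs have length $\mathcal O(\log t)$ by (A.1). Thus only $\mathcal O(\log^3t)$ steps belong to epochs that probe.

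At every other step, $V$ is unchanged and $V(x_+)\le\lambda V(x)+L\|w\|$. By convexity,

$$V(x_+)^2\le\lambda V(x)^2+L^2\|w\|^2/(1-\lambda).$$

Sum over time. The excluded steps contribute $\mathcal O(\log^7t)$, and the law of large numbers gives the claim. ∎

For a known model, the same calculation from (2) gives this bound without the factor $4$.

## 5 Lower bounds

In this section, the data satisfy Assumption 1 with noise $\mathcal N(0,\sigma_w^2I)$ and $\|v_i\|_\infty\le1$. A *design* is any measurable, possibly randomized, map from the data to a causal controller.

Suppose two systems differ only by a term $\theta[u]_i[x]_je_1$. The Kullback–Leibler divergence between their data distributions is at most $T\theta^2\sigma_x^2/(2\sigma_w^2)$. By Pinsker's inequality, their total variation distance is at most

$$|\theta|\sigma_x\sqrt T/(2\sigma_w).\tag{14}$$

### 5.1 Static feedback

**Proposition 9.** *Let $n_x=1$, $n_u=2$, $\delta<1/4$, and $P\ge1$. Consider a design that returns a static feedback $\kappa$. Suppose that for every $\Theta\in\mathcal K(2,0)$, with probability at least $1-\delta$, the noise-free closed loop satisfies $\sup_t|x_t|\le P|x_0|$ for all $|x_0|\le s$. Then*

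$$s\le32P^2\sigma_x\sqrt T/\sigma_w.$$

*Moreover, no static design achieves global exponential stability with probability at least $1-\delta$ for every $\Theta\in\mathcal K(2,0)$.*

**Proof.** Let $\theta=\sigma_w/(4\sigma_x\sqrt T)$. Consider $x_+=2x+[u]_1+[u]_2$ and the two systems obtained by adding $\theta[u]_bx$, $b=1,2$. All three lie in $\mathcal K(2,0)$, since an unperturbed input can cancel $2x$. By (14) and $3\delta+2/8<1$, some $\kappa$ works for all three.

Subtracting successor states gives $|[\kappa(x)]_b|\le2P/\theta$ for $0<|x|\le s$. The first system then has $x_+\ge3x/2$ on $[8P/\theta,s]$. If this interval is nonempty, the trajectory from $8P/\theta$ exceeds $s$. In either case, $s\le8P^2/\theta$.

If one $\kappa$ were globally exponentially stabilizing for all three systems, this inequality would hold with one finite $P$ for every $s$, which is impossible. ∎

### 5.2 Arbitrary causal controllers

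**Theorem 10.** *Let $n\ge1$, $n_x=6n+3$, $n_u=4n+2$, and $\delta\le1/(2d)$. Put $\theta_0=\min\{1,\sigma_w/(d\sigma_x\sqrt T)\}$, and fix $s>0$ and $1\le P\le K$. Suppose that for every $\Theta\in\mathcal K(2,0)$, with probability at least $1-\delta$, a design ensures for all $\|x_0\|\le s$ that*

$$\sup_t\|x_t\|\le Ps\ \text{ if }w\equiv0,\qquad\sup_t\|x_t\|\le Ks\ \text{ if }\sup_t\|w_t\|\le s.$$

*Then*

$$\log(\theta_0s)\le\Big(6+\frac{70\log_2(4P)}d\Big)\log(5dK).\tag{15}$$

*This remains true if $V(x)=\|x\|$ is known to be a CLF.*

**Proof.** See Appendix C. ∎

To compare with Theorem 6, fix $n$, $T$, and $\delta$, and let $s\to\infty$. Consider any design that achieves (11) on $\mathcal K(2,0)$ with nondecreasing gains.

- If $\varphi_0(s)=Ps$ and $\varphi_w(s)=\mathcal O(s^{1+\eta})$ with $0<\eta\le1/12$, then (15) gives $4P\ge2^{d/(140\eta)}$. This matches Theorem 6(a), and it rules out a linear noise gain together with exponential stability.
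- If $\varphi_0=\varphi_w=\varphi$, then (15) gives $\varphi(s)\ge s\exp(\frac1{11}\sqrt{d\log s})$ for all large $s$. This matches Theorem 6(b).

## 6 Conclusion

Finite noisy data suffice to globally stabilize every bilinear system that is exponentially input-to-state stabilizable with linear gains. In general the controller needs memory, and its optimal worst-case amplification of large signals is $\exp(\Theta(\sqrt{d\log s}))$. It remains open whether the Lyapunov function can be selected efficiently for broad subclasses, and what the optimal dimension dependence is when $n_x$ and $n_u$ are of different orders.

## A Technical results for the proof of Theorem 6

Assume (5), and consider an epoch $[t_0,t_1)$ with $r>0$. Since $\lambda=\mu^2$, condition (10) gives, for $t_0\le t<t_1$,

$$\mu^{t-t_0}\ge1/P,\qquad r/P\le\|x_t\|\le Pr.\tag{A.1}$$

In particular, the epoch is finite. Every $u\in\mathbb U$ satisfies

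$$\|u\|\le\sqrt2L\|x\|,\quad\|G_{\tilde\Theta}(x)u\|\le4.25L\|x\|,\quad\|z(x,u)\|\le2L(1+\|x\|)\|x\|.\tag{A.2}$$

Let $\tau$ range over the probing steps made so far in the epoch. The update in Step 5 gives

$$(\tilde\Theta-\Theta)S=(\hat\Theta-\Theta)S_0+g^2\sum_\tau\frac{w_\tau}{\|x_\tau\|}\zeta_\tau^\top.$$

Since $S\succeq S_0$ and $S\succeq g^2\zeta_\tau\zeta_\tau^\top$, multiplying by $S^{-1/2}$ yields

$$\beta:=\|(\tilde\Theta-\Theta)S^{1/2}\|\le1+g\sum_\tau\frac{\|w_\tau\|}{\|x_\tau\|}.\tag{A.3}$$

Because $\Theta$ is feasible in Step 2, both $\Theta'=\Theta$ and $\Theta'=\bar\Theta$ satisfy

$$\|(\tilde\Theta-\Theta')z(x,u)\|\le\beta\nu(u)\|x\|,\qquad\|(G_{\tilde\Theta}(x)-G_{\Theta'}(x))u\|\le\beta(\nu(u)+\nu(0))\|x\|.\tag{A.4}$$

**Lemma 11.** *Every step satisfies $\|x_+\|\le(5.25L+2\beta c)\|x\|+\|w\|$. A regular step with $\beta\le2$ satisfies $V(x_+)\le(\gamma+4Lc)V(x)+L\|w\|$.*

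**Proof.** The applied input lies in $\mathbb U$. It is either zero or satisfies $\nu(u),\nu(0)\le c$. The first claim follows from $\|A\|\le L$, (A.2), and (A.4).

For the second claim, let $\bar u$ attain the minimum in (2) for $\bar\Theta$. Then

$$\|G_{\bar\Theta}(x)\bar u\|\le\gamma V(x)+\|\bar Ax\|\le2L\|x\|.$$

Suppose that $\bar u\notin\mathbb U$. Then $u=a\bar u$ lies on the boundary of $\mathbb U$ for some $a\in(0,1)$. As $\|u\|\le L\|x\|$, this forces $\|G_{\tilde\Theta}(x)u\|\ge3L\|x\|$. But $\nu\le c$ on $\mathbb U$, so (A.4) bounds the same quantity by $(2L+4c)\|x\|<3L\|x\|$. Hence $\bar u\in\mathbb U$.

The choice of the applied input and two uses of (A.4) now give

$$V(x_+)\le V(\tilde\Theta z(x,\bar u))+2Lc\|x\|+L\|w\|\le\gamma V(x)+4Lc\|x\|+L\|w\|.$$

The claim follows from $\|x\|\le V(x)$. ∎

**Lemma 12.** *For every noise sequence, the epoch has fewer than $N$ probing steps.*

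**Proof.** A probing step multiplies $\det S$ by $1+g^2\nu(u)^2>(gc)^2$. By (A.1) and (A.2), it has $\|S_0^{-1/2}\zeta\|\le2LPh(r)$. After $N$ probing steps, using $P^2\ge5NL^2$, we would have

$$(gc)^{2N}<\frac{\det S}{\det S_0}\le\big(1+4NL^2g^2P^2h(r)^2\big)^d\le\big(gP^2h(r)\big)^{2d}.$$

Since $N=(q+1)d$, this means $(gc)^q<P^2h(r)/c$. However, (9) gives $(gc)^q=D^{4dq}h(r)/c^q\ge P^2h(r)/c$, a contradiction. ∎

**Lemma 13.** *Every epoch satisfies $\|x_{t_1}\|\le\mu^{t_1-t_0}r$, or (12) for some $\tau\in[t_0,t_1)$.*

**Proof.** If $r=0$, then $x_{t_1}=w_{t_0}$ and (12) holds. Let $r>0$.

**Small noise.** Suppose that $\|w_t\|\le\|x_t\|/(Ng)$ throughout the epoch. Then $\|w_t\|\le c\|x_t\|$, and $\beta\le2$ by (A.3) and Lemma 12. Let $V_t$ be the function that Step 2 assigns to $(\tilde\Theta,S)$ at time $t$, before any reset. By Lemma 11, a regular step gives

$$V_{t+1}(x_{t+1})\le(\gamma+5Lc)V_t(x_t)=\lambda V_t(x_t),$$

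and a probing step gives

$$V_{t+1}(x_{t+1})\le L\|x_{t+1}\|\le6L^2\|x_t\|\le D\lambda V_t(x_t).$$

Hence $\|x_{t_1}\|\le LD^{N-1}\lambda^{t_1-t_0}r\le P\lambda^{t_1-t_0}r$. The upper inequality in (10) therefore holds at $t_1$, so the lower one fails. This is the first alternative.

**Large noise.** Otherwise, let $W=\|w_\tau\|$ be the largest noise norm in the epoch. By (A.1), $r\le NgPW\le\Gamma(r)W$. By (A.3), $\beta\le1+NgPW/r\le2NgPW/r$. Applying Lemma 11 to the last step gives

$$\|x_{t_1}\|\le(5.25L+2\beta c)Pr+W\le7LNgP^2W\le gP^3W.$$

Finally, $\mu^{t_1-1-\tau}\ge1/P$ by (A.1), which proves (12). ∎

## B Proof of Lemma 3

Let $\Theta_k\in\mathcal K(L,\gamma)$ converge to $\Theta$, with CLFs $V_k$. By the Arzelà–Ascoli theorem, a subsequence of the $V_k$ converges locally uniformly to a candidate $V$. For fixed $x$, the inputs in (2) range over a compact set, so (2) passes to the limit. This proves closedness.

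If $V$ is a CLF, the minimizing feedback gives $V(x_+)\le\gamma V(x)+L\|w\|$, which implies (3).

For the converse, we adapt the available storage of Willems (1972). For a causal controller $\pi$ and initial state $x$, put

$$J(x,\pi)=\sup_{t\ge0,\,w}\Big\{\gamma^{-t}(\|x_t\|+\|u_t\|)-K\sum_{\tau<t}\gamma^{-\tau-1}\|w_\tau\|\Big\},$$

and let $J(x)=\inf_\pi J(x,\pi)$. By (3), $\|x\|\le J(x)\le K\|x\|$. The function

$$V(y)=\sup_{y'}\{J(y')-K\|y'-y\|\}$$

is $K$-Lipschitz and satisfies $J(y)\le V(y)\le K\|y\|$.

If $\pi$ starts with the input $u$, then $\|u\|\le J(x,\pi)$. Splitting off the first step gives, for every $w$,

$$J(\Theta z(x,u)+w)-K\|w\|\le\gamma J(x,\pi).$$

Thus $V(\Theta z(x,u))\le\gamma J(x,\pi)$. Take a minimizing sequence of controllers and a limit point $u$ of their first inputs. Then $\|u\|\le K\|x\|$ and $V(\Theta z(x,u))\le\gamma J(x)\le\gamma V(x)$. Hence $\Theta\in\mathcal K(\max\{K,\|A\|\},\gamma)$. ∎

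## C Proof of Theorem 10

We construct a plant whose state doubles at every step until a large input is applied. An input can be enlarged safely only by a bounded factor after each test, and each test can be repeated only once in order $d$ steps.

Put $p=2n+1$, $H=n(n+1)$, and $B=5dK$. Then $d=6p^2+5p$, so $24H\le d\le35H$ and $B\ge115pK$. We may assume $\Lambda:=\log(\theta_0s)>0$.

**The systems.** Write $x=(\xi,y^1,y^2)$ and $u=(u^1,u^2)$, with all blocks in $\mathbb R^p$. Let $\Pi$ be a permutation matrix with one cycle on $\{1,\dots,n\}$ and one on $\{n+1,\dots,p\}$. The nominal system is

$$\xi_+=\Pi(2\xi+u^1+u^2),\qquad y^b_+=(\mathbf 1^\top\xi)u^b-(\mathbf 1^\top u^b)\xi,\quad b=1,2.\tag{C.1}$$

For each of the $2H$ triples $(b,i,j)$ with $i\le n<j$, and each $\rho\in I=[s/\theta_0,s^2]$, define a perturbed system by adding $(s/\rho)[u^b]_i[\xi]_je_1$ to $x_+$. The input $u^b=0$, $u^{3-b}=-2\xi$ gives $x_+=0$. Hence all these systems lie in $\mathcal K(2,0)$, with CLF $\|x\|$.

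**Inputs can only grow gradually.** Run the designed controller on (C.1) without noise, from $\xi_0=\frac s2(e_1+e_{n+1})$ and $y^1_0=y^2_0=0$. Let $\mathcal G$ be the event that this run satisfies $\sup_t\|x_t\|\le Ps$. For each triple, define along this run

$$a_t=\max\Big\{s/\theta_0,\;\max_{\tau<t}\big|[u^b_\tau]_i[\xi_\tau]_j\big|\Big\},\qquad I_t=I\cap\big[a_t,\,a_{t+1}/(2K)\big).$$

The sets $I_t$ are disjoint.

Suppose that $\mathcal G$ holds and $\rho\in I_t$. On the corresponding perturbed system, noise of norm at most $sa_t/\rho\le s$ can cancel the perturbation at all times $\tau<t$. The controller then repeats its nominal inputs. With $w_t=0$, the next state differs from the nominal one by $sa_{t+1}/\rho>2Ks$, so its norm exceeds $Ks$.

Thus $\mathcal G\cap\{\rho\in\bigcup_tI_t\}$ has probability at most $\delta$ under data from the perturbed system. By (14), it has probability at most $1/d$ under nominal data.

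Give $I$ the measure $\mathrm d\rho/\rho$, which has total mass $\Lambda$. Let $f_t$ be the measure of $I_t$, summed over all triples. Under nominal data, Fubini's theorem gives

$$\mathbb E\Big[1_{\mathcal G}\sum_tf_t\Big]\le2H\Lambda/d\le\Lambda/12.$$

Since $\mathbb P(\mathcal G)\ge1/2$, we can fix an outcome in $\mathcal G$ with $\sum_tf_t\le\Lambda/2$. By the definition of $f_t$, every triple satisfies

$$\min\{a_{t+1}/(2K),\,s^2\}\le e^{f_t}a_t.\tag{C.2}$$

**Inputs stay small for a long time.** Let $k=\lfloor\Lambda/(2\log B)\rfloor-2$. If $k\le0$, then (15) holds. Otherwise define, for $t<kH$,

$$U_t=\theta_0^{-1}B^{\lfloor t/H\rfloor+2}e^{f_0+\dots+f_t}.$$

Since $B^{k+2}\le e^{\Lambda/2}$, we have $U_t\le s/B$. We prove $\|u_t\|_\infty\le U_t$ by induction.

Assume the bound before time $t$, and put $U=e^{-f_t}U_t$. Then $B^2/\theta_0\le U\le s/B$, and $U$ bounds all earlier inputs. For $\tau\le t$, (C.1) gives

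$$\|\xi_\tau-2^\tau\Pi^\tau\xi_0\|_\infty\le2^{\tau+1}U.\tag{C.3}$$

Call the two indices in the support of $\Pi^\tau\xi_0$ *active* at time $\tau$. By (C.3), the active entries of $\xi_\tau$ are at least $2^\tau s/4$, and

$$\|\xi_\tau\|_\infty\le2^\tau s\le2\cdot\mathbf 1^\top\xi_\tau.$$

In particular, $2^t\le4P$ on $\mathcal G$.

Let $i\le n<j$ be active at time $t$, fix $b$, and put $Y=2^tUs/B$. The cycle lengths are coprime, so $i$ and $j$ are not both active at any time $t-H<\tau<t$. For $\tau<t$, we bound $|[u^b_\tau]_i[\xi_\tau]_j|$ in three cases.

- If $\tau\le t-H$, then $U_\tau\le U/B$, so the product is at most $Y$.
- If $j$ is inactive at time $\tau$, the product is at most $2^tU^2\le Y$.
- If $i$ is inactive at time $\tau$, the equation for $y^b_+$ gives $(\mathbf 1^\top\xi_\tau)|[u_\tau^b]_i|\le Ps+p2^tU^2$. The product is then at most $2Ps+2pY\le3pY$.

Also $s/\theta_0\le Y$. Therefore

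$$e^{f_t}a_t\le3p\,2^tU_ts/B\le12pK\,U_ts/B<s^2.$$

Now (C.2) gives $a_{t+1}\le6pK2^tU_ts/B$. Dividing by $[\xi_t]_j\ge2^ts/4$ yields $|[u_t^b]_i|\le\frac{24}{115}U_t$.

By (C.1), $u_t^b$ is a multiple of $\xi_t$ plus the vector $y^b_{t+1}/(\mathbf 1^\top\xi_t)$, whose norm is at most $2K$. Since $\|\xi_t\|_\infty\le4[\xi_t]_i$ and $U_t\ge B^2$,

$$\|u^b_t\|_\infty\le4\big(|[u^b_t]_i|+2K\big)+2K\le\tfrac{96}{115}U_t+10K\le U_t.$$

This completes the induction.

**Conclusion.** All inputs before time $kH$ have entries at most $s/B$ in modulus. Hence (C.3) holds at $\tau=kH$ with $U=s/B$, and $2^{kH}\le4P$. It follows that

$$\frac\Lambda{2\log B}-3\le k\le\frac{\log_2(4P)}H\le\frac{35\log_2(4P)}d,$$

which is (15). ∎
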